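# A Short Convergence Proof for FAB over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

FAB is a first-order Push–Pull method for distributed bilevel optimization over time-varying directed graphs. Ma, Wang, Yao and Zhang (2026) introduced it and established the rate $\mathcal O((ab)^{-n}K^{-2/3})$ for the squared hypergradient. We give a short, self-contained proof of this theorem. The consensus, tracking and lower-level errors are added, unsquared, into one number that bounds how far they can still move the upper-level iterate. Descent then follows by completing a square. The proof covers arbitrary initial points, and the constant in the rate is independent of the number $n$ of agents and of the smallest mixing weights $a,b$.

## 1. Introduction

In decentralized optimization, agents minimize an average of private objectives by exchanging messages with their neighbors. When links are one-way, a standard tool is the AB/Push–Pull scheme (Xin & Khan, 2018; Pu et al., 2021). It mixes iterates with a row-stochastic matrix and gradient estimates with a column-stochastic one. Saadatniaki et al. (2020) and Nedić et al. (2025) analyzed it on *time-varying directed graphs* for strongly convex objectives.

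Ma et al. (2026) combined this scheme with the penalty approach to bilevel optimization of Kwon et al. (2023). Their main result, Theorem 3.4, gives the rate above after $K$ iterations, with step sizes of order $K^{-1/3}$ and a penalty $\lambda$ of order $K^{1/3}$.

Their proof is the only one we know of. It develops seven lemmas around a five-term Lyapunov function, and controls six coefficients through twenty bounds on the parameters. It also imports the uniform smoothness of the penalized value function (Chen et al., 2025) and two weighted contraction estimates (Nedić et al., 2025). Its last step invokes a warm start.

### 1.1. A Motivating Example

Take one agent with $f=0$ and $g(x,y)=(y-x)^2/2$. Run FAB (Section 2.1) with $\eta_y=\eta_z\le1/\lambda$ and $y^0-z^0=1$. The hypergradient vanishes, so the upper-level direction $d_x^k=\lambda(z^k-y^k)$ is pure error. Since $y^k-z^k=(1-\lambda\eta_y)^k$,

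$$\sum_{k\ge0}\eta_x|d_x^k|^2\ge\eta_x\lambda^2\asymp K^{1/3},\qquad \sum_{k\ge0}\eta_x|d_x^k|=\frac{\eta_x}{\eta_y}\asymp1 .$$

The usual descent argument pays the first sum, which grows with $K$. The distance by which the error moves $x$ is the second sum, which stays bounded. This suggests measuring every error by the displacement it causes.

### 1.2. Contributions

The example leads to a question: *can a single bound on displacement replace the coupled system of squared errors?* We show that it can.

(i) We prove the main theorem of Ma et al. from one linear inequality (Lemma A.5) and one descent step (Lemma A.6). The penalized value function and its minimizer never appear. Only textbook facts are used without proof.

(ii) The proof needs no warm start and no second derivatives of the upper-level objectives. The factor $(ab)^{-n}$ accounts for all dependence on the network, including the part that enters through the step sizes.

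(iii) The same argument improves the dependence of the squared consensus error on $K$ from $K^{-1}$ to $K^{-4/3}$.

### 1.3. Related Work and Challenges

**AB/Push–Pull and mixing.** Our weighted averages are those of Saadatniaki et al. (2020) and Nedić et al. (2025). Contraction of stochastic matrices in oscillation and in the $\ell^1$ norm is classical (Seneta, 1981). Wang et al. (2026) use it for single-level Push–Pull on periodic networks. Lemma A.2 is a Doeblin-type coupling; see Cao et al. (2005) for random-walk bounds on consensus. Summing a seminorm over all future mixing steps, as in Lemma A.4, is the classical converse Lyapunov construction. Alghunaim (2026) applies its quadratic version to gradient tracking with doubly stochastic weights.

**Single-loop bilevel optimization.** Lemma A.1(ii) is due to Ghadimi & Wang (2018), and Lemma A.1(iii) is a form of the $\mathcal O(1/\lambda)$ bias estimate of Kwon et al. (2023). We reprove both. Unsquared recursions for lower-level errors appear in centralized analyses by Dizon & Valkonen (2024) and Zhou et al. (2026). The latter unroll the recursion and then square it. We instead place the product of the error and the gradient norm in the Lyapunov function.

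**Technical challenges.** Two features of FAB have to be handled.

*1) The weights drift.* A weighted average of the iterates still follows a perturbed centralized iteration, but with a variable step length. We weight each iteration by this length.

*2) The penalty magnifies errors by $\lambda$.* A displacement also carries a factor of the step size. Our recursions therefore involve the bounded products $\lambda\eta_x,\lambda\eta_y,\lambda\eta_z$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $|u|=\|x\|+\|y\|+\|z\|$ for $u=(x,y,z)$. A *stack* $\mathbf u=(u_1,\dots,u_n)$ holds one such vector per agent. Matrices act by $(P\mathbf u)_i=\sum_jP_{ij}u_j$, and

$$\operatorname{osc}(\mathbf u)=\max_{i,j}|u_i-u_j|\ \le\ |\mathbf u|_1=\sum_i|u_i| .$$

**Definition.** An $n\times n$ matrix is *$a$-admissible* if it is row-stochastic and irreducible, its diagonal is positive, and its nonzero entries are at least $a$.

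## 2. Methodology

Agent $i\in[n]$ holds functions $f_i,g_i$ of $(x,y)$. With $F=\frac1n\sum_if_i$ and $G=\frac1n\sum_ig_i$, the problem is

$$\min_x\ \mathcal F^*(x):=F(x,y^*(x)),\qquad y^*(x):=\arg\min_yG(x,y).\tag{1}$$

For $u=(x,y,z)$, the descent–ascent direction of the local penalty $f_i(x,y)+\lambda(g_i(x,y)-g_i(x,z))$ is

$$d_i(u)=\begin{pmatrix}\nabla_xf_i(x,y)+\lambda\nabla_xg_i(x,y)-\lambda\nabla_xg_i(x,z)\\ \nabla_yf_i(x,y)+\lambda\nabla_yg_i(x,y)\\ \lambda\nabla_yg_i(x,z)\end{pmatrix}.\tag{2}$$

We denote the average $\frac1n\sum_id_i$ by $d=(d_x,d_y,d_z)$.

### 2.1. The FAB Method

Let $H$ multiply the three blocks of a vector by the positive step sizes $\eta_x,\eta_y,\eta_z$. Agent $i$ starts from any $u_i^0=(x_i^0,y_i^0,z_i^0)$ and sets $t_i^0=d_i(u_i^0)$. Iteration $k$ of Algorithm 1 in Ma et al. (2026) uses mixing matrices $A^k=[a_{ij}^k]$ and $B^k=[b_{ij}^k]$ as follows.

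**Step 1: Decision variable update.** Set $u_i^{k+1}=\sum_ja_{ij}^ku_j^k-Ht_i^k$.

**Step 2: Local gradient evaluation.** Compute $d_i(u_i^{k+1})$.

**Step 3: Tracking variable update.** Set $t_i^{k+1}=\sum_jb_{ij}^kt_j^k+d_i(u_i^{k+1})-d_i(u_i^k)$.

## 3. Convergence Analysis

### 3.1. Assumptions

**Assumption 3.1** (Graphs). All communication digraphs $\mathcal G^0,\mathcal G^1,\dots$ on $[n]$ are strongly connected.

**Assumption 3.2** (Weights). $A^k$ is row-stochastic and $B^k$ is column-stochastic. There are $a,b>0$ such that $a_{ij}^k\ge a$ and $b_{ij}^k\ge b$ whenever $j=i$ or $j\to i$ is an edge of $\mathcal G^k$. All other entries vanish.

**Assumption 3.3** (Objectives). There are $L\ge1$ and $\mu>0$ with the following properties.

(i) Each $f_i$ is bounded below, is $L$-Lipschitz in $y$, and has an $L$-Lipschitz gradient.

(ii) Each $g_i$ is $\mu$-strongly convex in $y$, and its gradient and Hessian are $L$-Lipschitz.

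These are the hypotheses of Ma et al., with $L$ a common bound for their Lipschitz constants and without their condition on the Hessian of $f_i$.

### 3.2. Convergence Rate of FAB

Put

$$\kappa=L/\mu,\qquad c=10^{-6}/(L\kappa^3),\qquad\theta=(ab)^{n/2}.$$

Let $\bar x^k=\frac1n\sum_ix_i^k$ and $D_k=\operatorname{osc}(\mathbf u^k)$. The size of the initial data is

$$\Delta=\mathcal F^*(\bar x^0)-\inf\mathcal F^*+D_0+\frac1n\sum_i\Big(\|\nabla f_i(x_i^0,y_i^0)\|+\|\nabla g_i(x_i^0,y_i^0)\|+\|\nabla g_i(x_i^0,z_i^0)\|\Big).$$

Throughout, $C$ denotes constants that depend only on $L$, $\mu$ and $\Delta$.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold, and let $K\ge2$.*

*(a) If*

$$\lambda\ge1/c,\qquad n\lambda\max\{\eta_y,\eta_z\}\le c\,\theta^2,\qquad\eta_x\le c\min\{\eta_y,\eta_z\},\tag{3}$$

*then the iterates of FAB obey*

$$\min_{0\le k<K-1}\|\nabla\mathcal F^*(\bar x^k)\|^2\le C\Big(\frac1{\lambda^2}+\frac1{n\theta\eta_xK}\Big).\tag{4}$$

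*(b) For the parameters*

$$\lambda=\theta K^{1/3},\qquad\eta_y=\eta_z=\frac{c\,\theta}{n}K^{-1/3},\qquad\eta_x=c\,\eta_y,\tag{5}$$

*they obey*

$$\min_{0\le k<K-1}\|\nabla\mathcal F^*(\bar x^k)\|^2\le C\,(ab)^{-n}K^{-2/3}.$$

**Impact of the parameters.** The conditions (3) are of the same kind as those in Lemma D.12 of Ma et al.: $\lambda$ is large, the products $\lambda\eta$ are small, and $x$ takes the smallest step. The numerical constants differ, and we have not optimized ours. By (4), every choice with $\lambda\asymp K^{1/3}$ and $\eta_x\asymp K^{-1/3}$ that satisfies (3) gives the rate $K^{-2/3}$.

**Impact of the network.** The final estimate of Ma et al. has the form (4), with the smaller quantity $(ab)^n$ in place of $n\theta$. Their stated rate absorbs the dependence of $\eta_x$ on the network into the $\mathcal O$-symbol. In part (b), $C$ is independent of the network.

The agents are also close to agreement at a nearly stationary iterate.

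**Proposition 3.5.** *In the setting of Theorem 3.4(b), some index $k<K-1$ satisfies both*

$$\|\nabla\mathcal F^*(\bar x^k)\|^2\le C(ab)^{-n}K^{-2/3}\quad\text{and}\quad\max_{i,j}|u_i^k-u_j^k|^2\le C(ab)^{-2n}K^{-4/3}.$$

Both results are proved in Appendix A.

## 4. Conclusion

FAB is gradient descent on $\mathcal F^*$ with a bias of order $1/\lambda$ and with further errors whose displacement obeys one linear inequality. This description gives its convergence rate from any initial point. The bound remains exponential in $n$, and we do not address whether that dependence is optimal.

## References

Alghunaim, S. A. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

Cao, M., Spielman, D. A., and Morse, A. S. A lower bound on convergence of a distributed network consensus algorithm. In *IEEE Conference on Decision and Control*, 2005.

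Chen, L., Ma, Y., and Zhang, J. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *Journal of Machine Learning Research*, 2025.

Dizon, N. and Valkonen, T. Differential estimates for fast first-order multilevel nonconvex optimisation. arXiv:2412.01481, 2024.

Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Kwon, J., Kwon, D., Wright, S., and Nowak, R. D. A fully first-order method for stochastic bilevel optimization. In *International Conference on Machine Learning*, 2023.

Ma, Y., Wang, X., Yao, W., and Zhang, J. FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs. arXiv:2605.06328, 2026.

Nedić, A., Nguyen, D. T. A., and Nguyen, D. T. AB/Push-Pull method for distributed optimization in time-varying directed networks. *Optimization Methods and Software*, 2025. arXiv:2209.06974.

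Pu, S., Shi, W., Xu, J., and Nedić, A. Push–pull gradient methods for distributed optimization in networks. *IEEE Transactions on Automatic Control*, 2021.

Saadatniaki, F., Xin, R., and Khan, U. A. Decentralized optimization over time-varying directed graphs with row and column-stochastic matrices. *IEEE Transactions on Automatic Control*, 2020.

Seneta, E. *Non-negative Matrices and Markov Chains*. Springer, 1981.

Wang, F., He, Y., Alghunaim, S., and Yuan, K. On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422, 2026.

Xin, R. and Khan, U. A. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Systems Letters*, 2018.

Zhou, Y., Shu, J., Luo, L., Liu, J., Meng, D., Dai, G., and Ye, H. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

## Appendix A. Proof of Theorem 3.4

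### A.1. Preliminaries

Assumptions 3.1–3.3 are in force throughout, and (3) is assumed in A.1–A.5. Set

$$L_*=14L\kappa^3,\qquad\varepsilon=\frac{L_*}{\lambda},\qquad\gamma=\frac1{480\kappa},\qquad\ell=\frac{\gamma\theta^2}{80}.$$

Since $L,\kappa\ge1$, the choice of $c$ gives

$$\lambda\ge18L_*\ge2\kappa,\qquad6\kappa c\le\gamma,\qquad720Lc\le\gamma.\tag{6}$$

**The hypergradient.** The direction $d_x$ approximates the hypergradient once $d_y$ and $d_z$ are small.

**Lemma A.1.**

*(i) Each block of $d_i$ and of $d$ is $3\lambda L$-Lipschitz with respect to $|\cdot|$. For fixed $x$, the maps $y\mapsto d_y$ and $z\mapsto d_z$ are gradients of $(\lambda\mu/2)$-strongly convex, $2\lambda L$-smooth functions.*

*(ii) $\nabla\mathcal F^*$ is $L_*$-Lipschitz.*

*(iii) For every $u=(x,y,z)$,*

$$\|d_x(u)-\nabla\mathcal F^*(x)\|\le6\kappa\big(\|d_y(u)\|+\|d_z(u)\|\big)+\varepsilon .$$

*Proof.* (i) This follows from (2), because $\lambda\ge1$ and $L\le\lambda\mu/2$.

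(ii) The map $q=-[\nabla^2_{yy}G]^{-1}\nabla_yF$ is bounded by $\kappa$ and is $(\kappa^2+\kappa)$-Lipschitz in $(x,y)$. Hence $\nabla_xF+\nabla^2_{xy}G\,q$ is $4L\kappa^2$-Lipschitz. Implicit differentiation shows that its value at $(x,y^*(x))$ is $\nabla\mathcal F^*(x)$, and that $y^*$ is $\kappa$-Lipschitz. So $\nabla\mathcal F^*$ is $8L\kappa^3$-Lipschitz.

(iii) Fix $x$, and write $y^*=y^*(x)$ and $q=q(x,y^*)$. Consider the point $u^\circ=(x,\,y^*+q/\lambda,\,y^*)$. As $\nabla_yG(x,y^*)=0$, we have $d_z(u^\circ)=0$ and

$$(d_x,d_y)(u^\circ)=\nabla F(x,y^*+q/\lambda)+\lambda\big[\nabla G(x,y^*+q/\lambda)-\nabla G(x,y^*)\big].$$

By Taylor's formula, this vector is within $\omega:=2L\kappa^2/\lambda$ of

$$\nabla F(x,y^*)+\nabla^2G(x,y^*)(0,q)=(\nabla\mathcal F^*(x),0).$$

The strong convexity in (i) now gives $|u-u^\circ|\le\frac2{\lambda\mu}(\|d_y(u)\|+\omega+\|d_z(u)\|)$. Finally, $\|d_x(u)-\nabla\mathcal F^*(x)\|\le3\lambda L|u-u^\circ|+\omega$, and $(6\kappa+1)\omega\le\varepsilon$. ∎

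**Products of mixing matrices.** Each $A^k$ is $a$-admissible, and each $(B^k)^\top$ is $b$-admissible.

**Lemma A.2.**

*(i) All entries of a product of at least $n$ $a$-admissible matrices are at least $a^n$.*

*(ii) There are numbers $\tau_j\ge0$, depending only on $a$ and $n$, with $\sum_{j\ge0}\tau_j\le4a^{-n/2}$ and the following property. Every product $P$ of $j$ $a$-admissible matrices satisfies*

$$\operatorname{osc}(P\mathbf u)\le\tau_j\operatorname{osc}(\mathbf u),\qquad|P^\top\mathbf s|_1\le\tau_j|\mathbf s|_1\quad\text{if }\textstyle\sum_is_i=0 .$$

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. Then $a\le1/2$. Extend the factors to an infinite admissible sequence $P_1,P_2,\dots$, and regard these as the transition matrices of a Markov chain. By irreducibility and the positive diagonal, the set reachable from a given state gains an element at every step until it equals $[n]$.

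This proves (i) for $n$ factors. Multiplying on the left by a row-stochastic matrix preserves the bound.

For (ii), let $m=\lfloor n/2\rfloor$. After $m$ steps each reachable set has more than $n/2$ elements. Thus, from any two states and at any time, there are two paths of length $m$ and positive probability with a common endpoint. Call such a pair of paths a *plan*.

Couple two copies of the chain as follows. Choose a plan, and at each step toss a coin with heads probability $a$.

- On heads, both copies take their planned steps.
- On tails, each copy moves according to its transition row, with mass $a$ removed from the planned step and the rest renormalized. A new plan is then chosen.
- Once the copies meet, they move together.

Each copy has the correct law. They have met by the time $W$ at which the first run of $m$ heads is completed. Hence any two rows of $P$ differ by at most $\tau_j:=2\Pr(W>j)$ in $\ell^1$, and

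$$\sum_j\tau_j=2\,\mathbb EW=2(a^{-1}+\dots+a^{-m})\le4a^{-n/2}.$$

The two estimates follow from the identities

$$(P\mathbf u)_i-(P\mathbf u)_{i'}=\sum_l(P_{il}-P_{i'l})(u_l-u_1),\qquad(P^\top\mathbf s)_l=\sum_i(P_{il}-P_{1l})s_i.\qquad∎$$

**Weighted averages and network errors.** For $0\le k\le K$, define probability vectors by

$$\alpha_k^\top=\tfrac1n\mathbf 1^\top A^{K+n-1}\cdots A^k,\qquad\beta_0=\tfrac1n(B^0)^n\mathbf 1,\qquad\beta_{k+1}=B^k\beta_k .$$

All one-step relations below are for $k<K$. We have $\alpha_{k+1}^\top A^k=\alpha_k^\top$, and Lemma A.2(i) gives

$$1\ge p_k:=\alpha_{k+1}^\top\beta_k\ge\max\{a^n,b^n\}\ge\theta .$$

Define the weighted average and the scaled direction at that point by

$$\hat u^k=(\hat x^k,\hat y^k,\hat z^k)=\sum_i[\alpha_k]_iu_i^k,\qquad v^k=nHd(\hat u^k).$$

The scaled trackers, their errors, and the total network error are

$$w_i^k=Ht_i^k,\qquad s_i^k=w_i^k-[\beta_k]_i\sum_jw_j^k,\qquad r_k=|\mathbf s^k|_1+\ell D_k .$$

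By Lemma A.1(i), (3) and (6), each $Hd_i$ is Lipschitz with constant at most $9Lc\theta^2/n\le\ell/n$. Column-stochasticity gives $\sum_iw_i^k=\sum_iHd_i(u_i^k)$, and this sum is therefore within $\ell D_k$ of $v^k$. Consequently $\sum_i|w_i^k-[\beta_k]_iv^k|\le r_k$. Since $\hat u^{k+1}=\hat u^k-\sum_i[\alpha_{k+1}]_iw_i^k$, we obtain

$$|\hat u^{k+1}-\hat u^k+p_kv^k|\le r_k,\qquad|\mathbf w^k|_1\le|v^k|+r_k.\tag{7}$$

Thus $\hat u^k$ takes a centralized step, up to the error $r_k$. The effective upper-level step size is $h_k=np_k\eta_x$. We split the length of the centralized step as $p_k|v^k|=X_k+Y_k$, where

$$X_k=h_k\|d_x(\hat u^k)\|,\qquad Y_k=np_k\big(\eta_y\|d_y(\hat u^k)\|+\eta_z\|d_z(\hat u^k)\|\big).$$

### A.2. Proof Sketch

**Step 1: Two linear recursions.** A lower-level residual $Q_k$ dissipates a multiple of $Y_k$. A network quantity $E_k$ dissipates a multiple of $r_k$.

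**Step 2: One error radius.** The decrease of $R_k=Q_k+6E_k$ pays for the deviation of $\hat x^{k+1}$ from an exact hypergradient step, apart from half the length of that step and the bias.

**Step 3: Descent.** Smoothness gives an upper bound for $\mathcal F^*$ on the ball of radius $R_k$ around $\hat x^k$. This bound is our Lyapunov function.

### A.3. Contraction of the Lower-Level Residuals

Let $Q(u)=(\|d_y(u)\|+\|d_z(u)\|)/(24\lambda L)$ and $Q_k=Q(\hat u^k)$.

**Lemma A.3.** $\;Q_{k+1}\le Q_k-10\gamma Y_k+\frac14(X_k+r_k)$.

*Proof.* For a $\sigma$-strongly convex, $M$-smooth function, the gradient step of size $\tau\le1/M$ is a $(1-\tau\sigma)$-Lipschitz map. Applying this to a point and its image shows that the step multiplies the gradient norm by at most $1-\tau\sigma$.

Let $u'$ be $\hat u^k-p_kv^k$ with its first block reset to $\hat x^k$. It arises from $\hat u^k$ by gradient steps in $y$ and $z$ of sizes $np_k\eta_y,\,np_k\eta_z\le1/(2\lambda L)$. By Lemma A.1(i),

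$$Q(u')\le Q_k-\frac{\lambda\mu/2}{24\lambda L}\,Y_k=Q_k-10\gamma Y_k .$$

Moreover, $Q$ is $\frac14$-Lipschitz, and $|\hat u^{k+1}-u'|\le X_k+r_k$ by (7). ∎

### A.4. Analysis of the Network Errors

**Lemma A.4.** *There are numbers $E_k$ with $0\le E_k\le48r_k/\theta$ and*

$$E_{k+1}\le E_k-\tfrac12r_k+\gamma(X_k+Y_k).$$

*Proof.* Let $\Gamma_A=4a^{-n/2}$ and $\Gamma_B=4b^{-n/2}$, so that $\Gamma_A\Gamma_B=16/\theta$. For arbitrary stacks $\mathbf u$ and zero-sum stacks $\mathbf s$, define the seminorms

$$N_k(\mathbf u)=\sum_{j\ge0}\operatorname{osc}(A^{k+j-1}\cdots A^k\mathbf u),\qquad M_k(\mathbf s)=\sum_{j\ge0}|B^{k+j-1}\cdots B^k\mathbf s|_1,$$

where the product for $j=0$ is the identity. Lemma A.2(ii) gives $N_k(\mathbf u)\le\Gamma_A\operatorname{osc}(\mathbf u)$ and $M_k(\mathbf s)\le\Gamma_B|\mathbf s|_1$. Removing the first term of each series gives

$$N_{k+1}(A^k\mathbf u)=N_k(\mathbf u)-\operatorname{osc}(\mathbf u),\qquad M_{k+1}(B^k\mathbf s)=M_k(\mathbf s)-|\mathbf s|_1 .$$

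Put $e_i=Hd_i(u_i^{k+1})-Hd_i(u_i^k)$. Since $|u_i^{k+1}-u_i^k|\le D_k+|w_i^k|$, we have $|\mathbf e|_1\le\ell(D_k+|\mathbf w^k|_1)$. The FAB updates read

$$\mathbf u^{k+1}=A^k\mathbf u^k-\mathbf w^k,\qquad s_i^{k+1}=(B^k\mathbf s^k)_i+\Big(e_i-[\beta_{k+1}]_i\sum_je_j\Big).$$

The last terms form a zero-sum stack of norm at most $2|\mathbf e|_1$. By the triangle inequality,

$$\begin{aligned}N_{k+1}(\mathbf u^{k+1})&\le N_k(\mathbf u^k)-D_k+\Gamma_A|\mathbf w^k|_1,\\ M_{k+1}(\mathbf s^{k+1})&\le M_k(\mathbf s^k)-|\mathbf s^k|_1+2\ell\Gamma_B\big(D_k+|\mathbf w^k|_1\big).\end{aligned}$$

Take $E_k=M_k(\mathbf s^k)+3\ell\Gamma_BN_k(\mathbf u^k)$. As $\Gamma_A,\Gamma_B\ge1$, we get $E_k\le3\Gamma_A\Gamma_Br_k=48r_k/\theta$. Using (7), we also get

$$E_{k+1}\le E_k-r_k+5\ell\Gamma_A\Gamma_B|\mathbf w^k|_1\le E_k-r_k+\gamma\theta\big(|v^k|+r_k\big).$$

It remains to note that $\theta\le p_k$ and $\gamma\theta\le\frac12$. ∎

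### A.5. Descent in the Lyapunov Function

Write

$$R_k=Q_k+6E_k,\qquad\nu_k=\|\nabla\mathcal F^*(\hat x^k)\|,\qquad\delta_k=\|\hat x^{k+1}-\hat x^k+h_k\nabla\mathcal F^*(\hat x^k)\| .$$

**Lemma A.5.**

$$\delta_k+R_{k+1}\le R_k-\lambda h_k(R_k+D_k)+\tfrac12h_k(\nu_k+3\varepsilon).\tag{8}$$

*Proof.* The last condition in (3) gives

$$h_k\big(\|d_y(\hat u^k)\|+\|d_z(\hat u^k)\|\big)\le cY_k.\tag{9}$$

By Lemma A.1(iii) and (6), $h_k\|d_x(\hat u^k)-\nabla\mathcal F^*(\hat x^k)\|\le\gamma Y_k+h_k\varepsilon$. Together with (7), this yields

$$\delta_k\le r_k+\gamma Y_k+h_k\varepsilon,\qquad X_k\le h_k\nu_k+\gamma Y_k+h_k\varepsilon .$$

Lemmas A.3 and A.4 give $R_{k+1}\le R_k-4\gamma Y_k-2r_k+\frac12X_k$, because $6\gamma\le\frac14$. Combining these three bounds,

$$\delta_k+R_{k+1}\le R_k-(\gamma Y_k+r_k)+\tfrac12h_k(\nu_k+3\varepsilon).$$

Now $\lambda h_kQ_k\le\gamma Y_k$ by (9). Also $\lambda h_k\le c\theta^2$, so

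$$\lambda h_k(6E_k+D_k)\le c\theta^2\Big(\frac{288}\theta+\frac1\ell\Big)r_k\le c\Big(288+\frac{80}\gamma\Big)r_k\le r_k .$$

Hence $\gamma Y_k+r_k\ge\lambda h_k(R_k+D_k)$, which proves (8). ∎

Let $\phi=\mathcal F^*-\inf\mathcal F^*$. The Lyapunov function is

$$\Phi_k=\phi(\hat x^k)+\nu_kR_k+\tfrac12L_*R_k^2\ \ge0 .$$

**Lemma A.6.** $\;\Phi_{k+1}\le\Phi_k-\frac14h_k\nu_k^2+5h_k\varepsilon^2$.

*Proof.* Let $\rho=\|\hat x^{k+1}-\hat x^k\|$. By Lemma A.1(ii),

$$\phi(\hat x^{k+1})\le\phi(\hat x^k)-h_k\nu_k^2+\nu_k\delta_k+\tfrac12L_*\rho^2,\qquad\nu_{k+1}\le\nu_k+L_*\rho .$$

When these are inserted into $\Phi_{k+1}$, the terms containing $L_*$ form a square:

$$\Phi_{k+1}\le\phi(\hat x^k)-h_k\nu_k^2+\nu_k(\delta_k+R_{k+1})+\tfrac12L_*(\rho+R_{k+1})^2.\tag{10}$$

From $\rho\le h_k\nu_k+\delta_k$ and (8),

$$\rho+R_{k+1}\le(1-\lambda h_k)R_k+\lambda h_k\cdot\frac{3(\nu_k+\varepsilon)}{2\lambda}.$$

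The right side is a convex combination. Since $\lambda\ge18L_*$, convexity of the square bounds the last term of (10) by $\frac12L_*R_k^2+\frac1{16}h_k(\nu_k+\varepsilon)^2$. Bounding $\delta_k+R_{k+1}$ in (10) by (8) as well, we find

$$\Phi_{k+1}-\Phi_k\le h_k\Big(-\tfrac12\nu_k^2+\tfrac32\varepsilon\nu_k+\tfrac1{16}(\nu_k+\varepsilon)^2\Big).$$

The claim follows from $\frac32\varepsilon\nu_k\le\frac18\nu_k^2+\frac92\varepsilon^2$ and $(\nu_k+\varepsilon)^2\le2\nu_k^2+2\varepsilon^2$. ∎

### A.6. Convergence Rate of FAB

*Proof of Theorem 3.4(a).* We first bound the initial values. By (2), $\frac1n\sum_i|d_i(u_i^0)|\le2\lambda\Delta$. Lemma A.1(i) and (3) then give

$$Q_0\le\frac{2\lambda\Delta+6\lambda LD_0}{24\lambda L}\le\frac\Delta3,\qquad r_0\le2|\mathbf w^0|_1+\ell D_0\le\Big(4c+\frac\gamma{80}\Big)\theta^2\Delta .$$

Thus $R_0\le Q_0+288r_0/\theta\le\Delta$.

Since $\phi$ is nonnegative and $L_*$-smooth, $\|\nabla\phi\|^2\le2L_*\phi$. Also $\|\hat x^k-\bar x^k\|\le D_k$ for every $k$. It follows that $\phi(\hat x^0)\le2\phi(\bar x^0)+L_*D_0^2$ and

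$$\Phi_0\le2\phi(\hat x^0)+L_*R_0^2\le4\Delta+3L_*\Delta^2 .$$

Let $T=\sum_{k<K-1}h_k\ge n\theta\eta_xK/2$. Write $\langle\cdot\rangle$ for the average over $0\le k<K-1$ with weights $h_k/T$. Summing Lemmas A.6 and A.5, respectively, gives

$$\langle\nu\rangle^2\le\langle\nu^2\rangle\le\frac{4\Phi_0}T+20\varepsilon^2,\qquad\lambda\langle D\rangle\le\frac{R_0}T+\frac{\langle\nu\rangle+3\varepsilon}2 .$$

Because $\|\nabla\mathcal F^*(\bar x^k)\|\le\nu_k+L_*D_k\le\nu_k+\lambda D_k$, we conclude that

$$\min_{0\le k<K-1}\Big(\|\nabla\mathcal F^*(\bar x^k)\|+\lambda D_k\Big)\le\langle\nu\rangle+2\lambda\langle D\rangle\le4\sqrt{\frac{\Phi_0}T}+\frac{2R_0}T+\frac{12L_*}\lambda.\tag{11}$$

If $T\ge1$, squaring (11) gives (4). If $T<1$, then $n\theta\eta_xK<2$, and (4) follows from $\|\nabla\mathcal F^*(\bar x^0)\|^2\le2L_*\Delta$. ∎

*Proof of Theorem 3.4(b).* We claim that the choice (5) gives

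$$\min_{0\le k<K-1}\Big(\|\nabla\mathcal F^*(\bar x^k)\|+\lambda D_k\Big)\le\frac C\lambda.\tag{12}$$

If $\lambda\ge1/c$, then (3) holds and $T\ge c^2\lambda^2/2$, so (12) follows from (11). If $\lambda<1/c$, the term with $k=0$ is at most $\sqrt{2L_*\Delta}+\Delta/c\le C/\lambda$.

Since $\lambda^{-2}=(ab)^{-n}K^{-2/3}$, squaring (12) proves the theorem. ∎

### A.7. Proof of Proposition 3.5

An index attaining the minimum in (12) satisfies $\|\nabla\mathcal F^*(\bar x^k)\|^2\le C\lambda^{-2}$ and $D_k^2\le C\lambda^{-4}$. Substituting $\lambda=(ab)^{n/2}K^{1/3}$ gives both bounds. ∎
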